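# Understanding Which Solution a PINN Selects in a Cauchy Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physics-informed neural network (PINN) for a Cauchy problem is trained on a compact domain without boundary data. Wang et al. (2024) showed that its loss then vanishes on infinitely many wrong solutions. We ask which zero-loss solution training selects. We answer this for transport and parabolic equations with constant coefficients, under gradient flow in the infinite-width limit, at every depth. With GELU, training converges to the true solution whenever that solution is entire of finite order, as it is for band-limited initial data. The mean squared error at training time $\tau$ is $\tau^{-\Theta(1)}$ for transport equations and $\tau^{-\Theta(1/\log\log\tau)}$ for parabolic equations. With tanh, sigmoid, softplus, SiLU, or even the usual tanh approximation of GELU, training on the same data converges to a random solution that is almost surely wrong. Every zero-loss solution lies in the support of its law. The guarantee for GELU does not extend to all smooth data: generically, the mean output is unbounded while the loss tends to zero.

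## 1 Introduction

PINNs solve a differential equation by minimizing its residual together with the error in its side conditions (Raissi et al., 2019). A Cauchy problem is posed on the whole space, but the network is trained on a compact domain, on whose lateral boundary nothing is known. Wang et al. (2024) identified this as a source of failure. For transport equations, the loss leaves the solution free along characteristics that enter through the boundary. For parabolic equations, a function with zero loss can be arbitrarily far from the true solution. In the transport case they concluded that the error is set by the initialization and cannot be controlled.

Their arguments concern all smooth functions with zero loss, whereas training produces one particular function. This paper asks which one it is, and whether it really depends on the initialization.

The answer is decided by the activation. A wide GELU network moves within a space of analytic functions, and in this space the equation and the initial condition have at most one solution. A wide tanh network moves within a space that contains bump functions, although tanh is analytic on the real line. We prove the following for any number of hidden layers.

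- **GELU networks need no boundary data.** For all data, the dependence on the initialization disappears during training. If the true solution is entire of finite order, training converges to it, even when it lies outside the Hilbert space of the tangent kernel (Theorem 5).

- **The rate depends on the type of the equation.** It is a power of the training time for transport equations and slower than every power for parabolic equations. Our upper and lower bounds match up to a constant factor in the exponent (Theorem 5).

- **Smooth data are not enough.** For a generic smooth initial condition, the mean output of a GELU network is unbounded during training (Corollary 6).

- **A complex pole in the activation leads to a wrong limit.** Almost surely, the limit is wrong at any given point that the loss leaves undetermined. Every spurious solution is approached with positive probability (Theorem 9).

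## 2 Related Work

**Convergence and failure of PINNs.** The neural tangent kernel of Jacot et al. (2018) was applied to PINNs by Wang, Yu and Perdikaris (2022). Jiang et al. (2023) proved that wide shallow networks drive the residual to zero. They obtain convergence to the solution when the boundary values are built in and the differential operator has a bounded inverse. Gan et al. (2025) treat deep networks on finitely many collocation points, and Langer (2026) shows that collocation losses have non-unique minimizers. For ill-posed problems, Mishra and Molinaro (2022) derive error bounds from interior observations and conditional stability, an idea that goes back to John (1960). Here the loss operator has an infinite-dimensional null space, and there are no observations after time zero. We know of no earlier result that identifies the limit of training in this setting.

**Kernels of smooth activations.** Daniely et al. (2016) and Murray et al. (2023) relate neural kernels to the Hermite coefficients of the activation. Holzmüller and Schölpple (2025) show that, for smooth non-polynomial activations, the associated spaces on the sphere contain all polynomials and lie in every Sobolev space. This description does not separate GELU from tanh. It is classical that a process with an analytic kernel is determined by its values on an open set (Belyaev, 1959; see also Karvonen and Oates, 2026). Yarotsky (2013) proved convergence of univariate Gaussian-kernel interpolation for functions analytic in a sufficiently large region. That is the closest precedent we know for recovering a target outside the kernel's space from data of this kind.

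## 3 Training on the PINN Loss without Boundary Data

### 3.1 Problem formulation

Consider the Cauchy problem
$$\mathcal Lu:=u_t-P(\nabla_x)u=f\ \text{ in }\mathbb R^d\times[0,T],\qquad u(\cdot,0)=\phi,$$
where $P(\zeta)=\zeta^\top\nu\zeta-\mu\cdot\zeta-\mu_0$ has real coefficients. In the *transport case*, $\nu=0$ and $\mu\ne0$. In the *parabolic case*, $\nu$ is positive definite.

Let $U\subset\mathbb R^d$ be a compact box with nonempty interior that contains the origin. Put $D=U\times[0,T]$, $z=(x,t)$ and $n=d+1$. We assume that the true solution $u$ belongs to $C^2(D)$. Define
$$Av=(\mathcal Lv,\ v(\cdot,0))\in\mathcal Y:=L^2(D)\times L^2(U).$$
The PINN loss is
$$J(v)=\|Av-(f,\phi)\|_{\mathcal Y}^2=\|A(v-u)\|_{\mathcal Y}^2.$$
A *zero-loss solution* is a function $v\in C^2(D)$ with $J(v)=0$.

The network has $L\ge1$ hidden layers of width $N$:
$$X^1=W^1z+b^1,\qquad X^{\ell+1}=N^{-1/2}W^{\ell+1}\sigma(X^\ell)+b^{\ell+1},\qquad v(z;\theta)=X^{L+1}\in\mathbb R.$$
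The activation $\sigma$ is smooth, and each of its derivatives of order at least one is bounded. All parameters start as independent standard Gaussians and follow the flow $\dot\theta_\tau=-\frac12\nabla_\theta J$.

The positive constants $c$ and $C$ may depend on the equation, $D$, $L$ and $\sigma$, and may change from line to line.

### 3.2 The infinite-width limit

Put $\Sigma_0(z,z')=\Theta_0(z,z')=1+z\cdot z'$. For a centered Gaussian field $X$ with covariance $\Sigma_{\ell-1}$, define
$$\Sigma_\ell=1+\mathbb E[\sigma(X(z))\sigma(X(z'))],\qquad \Theta_\ell=\Sigma_\ell+\Theta_{\ell-1}\,\mathbb E[\sigma'(X(z))\sigma'(X(z'))].$$
Let $\mathcal H_\ell$ be the reproducing kernel Hilbert space of $\Sigma_\ell$ on $\mathbb R^n$, and let $\mathcal H$ be that of $\Theta_L$. Then $\mathcal H_L\subset\mathcal H$ contractively. The kernels are smooth, so restriction from any of these spaces to any Sobolev space $H^p(D)$ is a Hilbert–Schmidt operator.

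The adjoint of $A:\mathcal H\to\mathcal Y$ is $(A^*\rho)(z)=\langle A\Theta_L(z,\cdot),\rho\rangle_{\mathcal Y}$. Thus $A^*A$ is bounded both on $\mathcal H$ and on $C^2(D)$. Define
$$T_\tau=e^{-\tau A^*A},\qquad v_\tau=u+T_\tau(v_0-u),\qquad v_0=\sum_i\xi_ie_i,\tag{1}$$
where $(e_i)$ is an orthonormal basis of $\mathcal H_L$ and the $\xi_i$ are independent standard Gaussians.

The next proposition shows that (1) describes training. Its proof adapts the usual linearization argument, as in Liu et al. (2020).

**Proposition 1.** *For every $\tau\ge0$, the network $v(\cdot;\theta_\tau)$ converges in law to $v_\tau$ in $C^2(D)$ as $N\to\infty$.*

**Proof.** We use two known facts. The finite-dimensional distributions of $v(\cdot;\theta_0)$ converge to those of $v_0$ (Hanin, 2023). For fixed $z,z'$, the empirical kernel $\nabla_\theta v(z;\theta_0)\cdot\nabla_\theta v(z';\theta_0)$ converges in probability to $\Theta_L(z,z')$ (Yang, 2020). It remains to control derivatives in $z$ and the motion of $\theta$.

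Fix $z\in D$ and an integer $p>3+n/2$. Let $Y_i^\ell=(\partial_z^\alpha X_i^\ell)_{|\alpha|\le p}$. The corresponding derivatives of $\sigma(X_i^\ell)$ form a vector $\varsigma(Y_i^\ell)$, where $\varsigma$ and its derivatives are polynomially bounded. The matrices $B_j^\ell=\sqrt N\,\partial Y^{L+1}/\partial\varsigma(Y_j^\ell)$ satisfy
$$B_j^L=W_j^{L+1}I,\qquad B_j^\ell=N^{-1/2}\sum_iW_{ij}^{\ell+1}B_i^{\ell+1}\varsigma'(Y_i^{\ell+1}).$$
They can also be computed forwards: $B_j^\ell=V^{L+1}$, where
$$V_i^{\ell+1}=W_{ij}^{\ell+1}I,\qquad V_i^{l+1}=N^{-1/2}\sum_kW_{ik}^{l+1}\varsigma'(Y_k^l)V_k^l.$$
At initialization, $Y_i^{l+1}$ and $V_i^{l+1}$ are Gaussian given the earlier layers, with variances bounded by a constant plus an average over the preceding layer. By induction and the inequalities of Jensen and Hölder, all moments of $Y_i^\ell$ and $B_j^\ell$ are bounded uniformly in $N$ and $z$.

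The derivative of $Y^{L+1}$ with respect to a parameter is:

- $N^{-1}B_i^\ell\varsigma'(Y_i^\ell)\varsigma(Y_j^{\ell-1})$ for $W_{ij}^\ell$ with $2\le\ell\le L$;
- $N^{-1/2}B_i^\ell\varsigma'(Y_i^\ell)$ times a fixed bounded vector, for first-layer weights and hidden biases;
- $N^{-1/2}\varsigma(Y_j^L)$ for output weights, and a constant for the output bias.

Hence $\mathbb E|\nabla_\theta Y^{L+1}|^2\le C$ at initialization.

Let $Z$ be $2$ plus the maximum of all $|Y_i^\ell|$, $|B_j^\ell|$ and $N^{-1/2}\|W^\ell\|_{\rm op}$ at initialization. Each moment of $Z$ is $O(N^\epsilon)$ for every $\epsilon>0$. Suppose $|\theta-\theta_0|\le\varrho$, and let $C$ depend on $\varrho$. Each matrix $N^{-1/2}W^\ell$ changes by at most $\varrho N^{-1/2}$ in operator norm. A forward induction therefore shows that each array $(Y_i^\ell)_i$ changes by at most $Z^C$ in Euclidean norm. A backward induction gives the same bound for $(B_j^\ell)_j$. By the list above, $\nabla_\theta Y^{L+1}$ changes by at most $N^{-1/2}Z^C$.

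Integrate these estimates over $D$ and apply the Sobolev embedding. Then $v(\cdot;\theta_0)$ and $\nabla_\theta v(\cdot;\theta_0)$ are bounded in probability in $C^3(D)$. Also, the change of $\nabla_\theta v$ over the ball $|\theta-\theta_0|\le\varrho$ tends to zero in probability in $C^3(D)$. By Arzelà–Ascoli, the two known limits hold uniformly on $D$, with two derivatives in each variable.

Finally, the gradient flow satisfies $|\theta_\tau-\theta_0|^2\le\tau J(v(\cdot;\theta_0))/2$, which is bounded in probability. So on bounded time intervals the error solves a linear equation in $C^2(D)$ whose generator converges in probability, uniformly in norm, to $-A^*A$. Gronwall's inequality completes the proof. ∎

All later results concern $v_\tau$, so the width tends to infinity before the training time does. The identity $T_\tau g=g-A^*\int_0^\tau e^{-\tau'AA^*}Ag\,d\tau'$ and the spectral theorem give
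$$\|T_\tau g-g\|_{C^2(D)}\le C\tau\|Ag\|_{\mathcal Y}\qquad(g\in C^2(D)),\tag{2}$$
$$\|T_\tau g\|_{\mathcal H}\le\|g\|_{\mathcal H},\qquad \|AT_\tau g\|_{\mathcal Y}\le\tau^{-1/2}\|g\|_{\mathcal H}\qquad(g\in\mathcal H).\tag{3}$$
From (1) we also obtain
$$\mathbb Ev_\tau-u=-T_\tau u,\qquad \operatorname{Var}v_\tau(z)=\sup_{\|g\|_{\mathcal H_L}\le1}|T_\tau g(z)|^2.\tag{4}$$

### 3.3 Hermite expansions and two classical inequalities

Let $G$ be a standard Gaussian, and let $h_k$ be the orthonormal Hermite polynomials for its law. We write $h_\beta$ for their tensor products. Since $h_k'=\sqrt k\,h_{k-1}$ and $|h_k(0)|\le1$,
$$|\partial^\alpha h_\beta(0)|\le|\beta|^{|\alpha|/2},\qquad |h_\beta(w)|\le e^{\sqrt{|\beta|}\,|w|}\quad\text{for complex }w.\tag{5}$$
Gaussian integration by parts reads $\mathbb E[h_k(G)F(G)]=\mathbb EF^{(k)}(G)/\sqrt{k!}$.

Put $s_k(q)=\mathbb E\sigma^{(k)}(\sqrt q\,G)$. This Gaussian integral extends holomorphically to $\operatorname{Re}q>0$. The heat equation, integration by parts and the linear growth of $\sigma$ give
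$$s_k'=\tfrac12s_{k+2},\qquad |s_k(q)|\le C\sqrt{k!}\;q^{(1-k)/2}\quad(q\ge1).\tag{6}$$

For a standard Gaussian vector $(w,b)\in\mathbb R^{n+1}$ and any square-integrable $a$,
$$\big\|\,z\mapsto\mathbb E[a(w,b)\sigma(w\cdot z+b)]\,\big\|_{\mathcal H_1}\le(\mathbb Ea^2)^{1/2}.\tag{7}$$

The function $q_\ell(z)=\Sigma_\ell(z,z)$ is real analytic, because $q\mapsto\mathbb E\sigma(\sqrt qG)^2$ is. Mehler's formula gives
$$\Sigma_{\ell+1}(z,z')=1+\sum_{k\ge0}\frac{s_k(q_\ell(z))\,s_k(q_\ell(z'))}{k!}\,\Sigma_\ell(z,z')^k.$$
The kernel $\Sigma_\ell-1$ is positive semidefinite, so $\Sigma_\ell^k-\Sigma_\ell$ is too. Hence
$$\text{for }k\ge1,\text{ multiplication by }s_k(q_\ell)\text{ is bounded from }\mathcal H_\ell\text{ to }\mathcal H_{\ell+1}.\tag{8}$$

We will use the interpolation inequality
$$\|g\|_{C^2(D)}\le C\|g\|_{C(D)}^{1/3}\|g\|_{C^3(D)}^{2/3}.\tag{9}$$
We also use propagation of smallness, which follows from the two-constants theorem (Klimek, 1991) and Cauchy's estimates. Let $\Omega\subset\mathbb C^k$ be open and connected, $E\subset\Omega$ compact, and $Q\subset\Omega\cap\mathbb R^k$ a compact box with nonempty interior. Then there are $C$ and $\gamma\in(0,1)$ such that every bounded holomorphic $F$ on $\Omega$ satisfies
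$$\sup_E|F|\le C\,\|F\|_{L^2(Q)}^\gamma\,\sup_\Omega|F|^{1-\gamma}.\tag{10}$$

## 4 Recovery of the True Solution by GELU Networks

In this section $\sigma(y)=y\Phi(y)$, where $\Phi$ is the standard Gaussian distribution function (Hendrycks and Gimpel, 2016). The rates are expressed through
$$\omega(\tau)=\begin{cases}\log\tau&\text{in the transport case,}\\ \log\tau/\log\log\tau&\text{in the parabolic case.}\end{cases}$$

Since $\sigma(y)-y/2$ is even, $s_1\equiv\frac12$. By (8), the inclusions $\mathcal H_1\subset\mathcal H_L\subset\mathcal H$ are bounded. The Fourier transform of $\sigma''$ is $(1+\xi^2)e^{-\xi^2/2}$. Hence, for even $k\ge2$ and $1\le q\le1+T^2$,
$$|s_k(q)|=\frac1{2\pi}\int\xi^{k-2}(1+\xi^2)e^{-(1+q)\xi^2/2}\,d\xi\ \ge\ c^{k+1}\sqrt{k!}.\tag{11}$$
Also $s_0(1)=1/(2\sqrt\pi)>0$.

### 4.1 Decay of the error in the kernel space

**Lemma 2.** *For all large $\tau$ and all $g\in\mathcal H$, we have $\|T_\tau g\|_{C(D)}\le e^{-c\,\omega(\tau)}\|g\|_{\mathcal H}$.*

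**Proof.** We first show that $\mathcal H$ consists of analytic functions. Let $\varphi$ be the Gaussian density of variance $\frac12$. Then $\sigma=\sigma_0*\varphi$, where $\sigma_0=\max(\cdot,0)*\varphi-\varphi$. For a centered Gaussian pair $(X,X')$ with covariance matrix $\Lambda$, it follows that
$$\mathbb E[\sigma(X)\sigma(X')]=\int\sigma_0\otimes\sigma_0\ d\mathcal N(0,\Lambda+\tfrac12I).$$
The right side is analytic in $\Lambda$ near every positive semidefinite matrix, including the singular ones. The same holds for $\sigma'$. By induction, $\Theta_L$ is real analytic. Therefore, on $D$,
$$|\partial^\alpha g(z)|\le\|g\|_{\mathcal H}\big(\partial_z^\alpha\partial_{z'}^\alpha\Theta_L(z,z)\big)^{1/2}\le C^{|\alpha|+1}\alpha!\,\|g\|_{\mathcal H}.$$
So $g$ extends holomorphically to a fixed convex complex neighborhood of $D$, where it is bounded by $C\|g\|_{\mathcal H}$.

By (3), it suffices to bound a function $g$ with $\|g\|_{\mathcal H}\le1$ and $\|Ag\|_{\mathcal Y}\le\tau^{-1/2}$. Let $\Delta_\delta$ be the polydisc of radius $\delta$ about the origin, with $\delta$ small and fixed. Let $\mathcal I$ denote integration in time from $0$ to $t$, and write $P=P(\nabla_x)$. Then
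$$g=F+\mathcal IPg,\qquad F:=g(\cdot,0)+\mathcal I\mathcal Lg.$$
Applying (10) to $\mathcal Lg$ and to $g(\cdot,0)$ gives $|F|\le C\tau^{-\gamma/2}$ on $\Delta_{2\delta}$.

Put $g_M=\sum_{j<M}\mathcal I^jP^jF$, and let $r\in\{1,2\}$ be the order of $P$. Cauchy's estimates give, on $\Delta_\delta$,
$$|g_M|\le\tau^{-\gamma/2}\sum_{j<M}C^{j+1}\frac{(rj)!}{j!}\le C^MM^{(r-1)M}\tau^{-\gamma/2}.$$
For $M=\lfloor c\,\omega(\tau)\rfloor$ with $c$ small, this is at most $\tau^{-\gamma/4}$.

The difference $g-g_M=\mathcal I^MP^Mg$ is divisible by $t^M$ and bounded by $C$ on $\Delta_\delta$. The Schwarz lemma gives $|g|\le\tau^{-\gamma/4}+C2^{-M}$ on $\Delta_{\delta/2}$. One more application of (10) transfers this bound to $D$, with a smaller exponent. ∎

### 4.2 Approximation of entire solutions

Lemma 2 does not apply directly to the true solution, which typically lies outside $\mathcal H$ (see Section 6). We need approximations whose norms grow much more slowly than their errors decay. As in Leshno et al. (1993), we obtain monomials by differentiating with respect to the weights. Write $\|u\|_\rho=\sup_{\Delta_\rho}|u|$.

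**Lemma 3.** *There is $\rho_0$ with the following property. For every real entire function $u$ on $\mathbb C^n$ and every $m\ge1$, there is $u_m\in\mathcal H_1$ such that*
$$\|u-u_m\|_{C^2(D)}\le Ce^{-cm}\|u\|_{\rho_0},\qquad \|u_m\|_{\mathcal H_1}\le Cm^ne^{Cm/\rho^2}\|u\|_\rho\quad\text{for every }\rho>0.$$

**Proof.** Put $S(y)=\mathbb E\sigma(y+G)$. For $i\in\{0,1\}$ and a multi-index $\beta$, define
$$e_{\beta,i}(z)=\mathbb E[h_\beta(w)h_i(b)\sigma(w\cdot z+b)]=\mathbb E[h_\beta(w)S^{(i)}(w\cdot z)]=\frac{z^\beta}{\sqrt{\beta!}}\,s_{|\beta|+i}(1+|z|^2).$$
By (7), $\|e_{\beta,i}\|_{\mathcal H_1}\le1$. By (6) and the inequality $|\beta|!\,z^{2\beta}/\beta!\le|z|^{2|\beta|}$, we have on $D$
$$|e_{\beta,i}(z)|\le C\sqrt{|\beta|+1}\,\Big(\frac{|z|^2}{1+|z|^2}\Big)^{|\beta|/2}.$$
Then (9) gives $\|e_{\beta,i}\|_{C^2(D)}\le Ce^{-c|\beta|}$.

For $z\in D$, the Hermite series $S^{(i)}(w\cdot z)=\sum_\beta e_{\beta,i}(z)h_\beta(w)$ converges locally uniformly in complex $w$, by (5). Differentiating at $w=0$ gives
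$$s_{|\alpha|+i}(1)\,z^\alpha=\sum_\beta\partial^\alpha h_\beta(0)\,e_{\beta,i}(z).$$
Insert this into the Taylor series $u=\sum_\alpha u_\alpha z^\alpha$, choosing $i\equiv|\alpha|\pmod 2$. Formally,
$$u=\sum_{\beta,i}\lambda_{\beta,i}\,e_{\beta,i},\qquad \lambda_{\beta,i}=\sum_{|\alpha|\equiv i}\frac{u_\alpha\,\partial^\alpha h_\beta(0)}{s_{|\alpha|+i}(1)}.$$
We have $|u_\alpha|\le\|u\|_\rho\,\rho^{-|\alpha|}$. By (5) and (11), the sum of the absolute values of the terms in $\lambda_{\beta,i}$ is at most
$$C\|u\|_\rho\sum_{k\ge0}\frac{(C\sqrt{|\beta|}/\rho)^k}{\sqrt{k!}}\le C\|u\|_\rho\,e^{C|\beta|/\rho^2}.$$
For a large fixed $\rho=\rho_0$, this growth is dominated by the decay of $e_{\beta,i}$. The double series then converges absolutely in $C^2(D)$, which justifies the rearrangement. The partial sum $u_m$ over $|\beta|\le m$ satisfies both estimates. ∎

### 4.3 Errors that training removes slowly

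The next lemma shows that Lemma 2 is sharp. In the parabolic case we truncate the sideways power series of Tychonoff (1935) and approximate it within $\mathcal H_1$.

**Lemma 4.** *For all large $\tau$ there is $g\in\mathcal H_1$ with $\|g\|_{\mathcal H_1}\le e^{C\omega(\tau)}$ and $\|T_\tau g\|_{L^2(D)}\ge e^{-C\omega(\tau)}$.*

**Proof.** *Transport.* Let $\kappa=\max_{x\in U}(-\mu\cdot x)+T|\mu|^2/2$, and put
$$g_0=\exp\big(-\mu_0t+k(-\mu\cdot x+t|\mu|^2-\kappa)\big).$$
Then $\mathcal Lg_0=0$, and for $k\ge1$,
$$\|Ag_0\|_{\mathcal Y}\le Ce^{-ck},\qquad\|g_0\|_{L^2(D)}\ge c,\qquad\|g_0\|_{\rho_0}\le e^{Ck}.$$
Choose first $k$ and then $m$ as large multiples of $\log\tau$. Lemma 3 gives $g$ with $\|Ag\|_{\mathcal Y}\le\tau^{-2}$, $\|g\|_{L^2(D)}\ge c$ and $\|g\|_{\mathcal H_1}\le\tau^C$. Now apply (2).

*Parabolic.* Let $M$ be a large even integer, and let $S$ be as in Lemma 3. Put
$$F(t)=\frac{\mathbb E[h_M(G)S^{(2M)}(Gt)]}{\sqrt{(2M)!}}=\frac{t^M\,s_{3M}(1+t^2)}{\sqrt{M!\,(2M)!}}.$$
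This function vanishes to order $M$ at $0$, and $|F(T)|\ge c^M$ by (11).

Integration by parts gives $\sup_{\mathbb R}|S^{(i)}|\le C\sqrt{i!}$ for $i\ge1$. The three-term recurrence of the Hermite polynomials gives $\|G^jh_M(G)\|_{L^2}\le(C\sqrt M)^j$ for $j\le M$. Hence $|F^{(j)}|\le C(CM)^j$ for $j\le M$.

Define polynomials by $p_0=1$, $p_1=0$ and
$$\nu_{11}\,p_{k+2}(y)=(y+\mu_0)p_k(y)+\mu_1p_{k+1}(y).$$
Then $\deg p_k\le k/2$, and the absolute values of the coefficients of $p_k$ sum to at most $C^k$. Set
$$g_0(x,t)=\sum_{k=0}^M\frac{x_1^k}{k!}\,p_k(\partial_t)F(t).$$
We have $g_0(\cdot,0)=0$ and $g_0(0,T)=F(T)$. In $\mathcal Lg_0$, only the powers $x_1^{M-1}$ and $x_1^M$ survive, and they involve at most $M/2+1$ derivatives of $F$. Thus $\|Ag_0\|_{\mathcal Y}\le C^MM^{-M/2}$.

We now approximate each term $x_1^kF^{(j)}(t)/k!$ with $2j\le k\le M$. The coefficients of a polynomial of degree at most $M$ are bounded by $C^M$ times its norm in $L^2([-1,1]^d)$. So there is a function $\pi_k$, of norm at most $C^M$ in that space, such that integration against $\pi_k$ extracts the coefficient of $w_1^k$ from such polynomials. With $i=2M+j-k$, define
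$$g_{k,j}(x,t)=\frac1{\sqrt{(2M)!}}\int_{[-1,1]^d}\pi_k(w)\,\mathbb E\big[G^jh_M(G)\,S^{(i)}(Gt+w\cdot x)\big]\,dw.$$
Since $i\ge M$ and $k-j\ge j$,
$$\|G^jh_M(G)\|_{L^2}\sqrt{i!/(2M)!}\le(C\sqrt M)^jM^{-(k-j)/2}\le C^M.\tag{12}$$
We have $S^{(i)}(y)=\sqrt{i!}\,\mathbb E[h_i(b)\sigma(y+b)]$, and the Gaussian density is bounded below on $[-1,1]^d$. So (7) and (12) give $\|g_{k,j}\|_{\mathcal H_1}\le C^M$.

Expand $S^{(i)}(Gt+w\cdot x)$ in $w$ to degree $M$. The Taylor polynomial contributes exactly $x_1^kF^{(j)}(t)/k!$ to $g_{k,j}$. The Taylor remainder is at most
$$C^M\sqrt{(i+M+1)!}\,/(M+1)!\le C^M\sqrt{i!}\;M^{-M/2}.$$
By (12), the two functions differ by at most $C^MM^{-M/2}$ on $D$. Both have $C^3(D)$ norm at most $C^M$, where for the monomial term we use $M^k/k!\le e^M$. By (9), they differ by at most $C^MM^{-M/6}$ in $C^2(D)$.

Replacing every term of $g_0$ by its approximation gives a function $g$ with
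$$\|g\|_{\mathcal H_1}\le C^M,\qquad\|Ag\|_{\mathcal Y}\le C^MM^{-M/6},\qquad|g(0,T)|\ge c^M.$$
Since $\|g\|_{C^1(D)}\le C^M$, we also have $\|g\|_{L^2(D)}\ge c^M$. Take $M=12\,\omega(\tau)+O(1)$. Then $M^{-M/6}=\tau^{-2+o(1)}$, while $c^M$ and $C^M$ are $\tau^{o(1)}$. The claim follows from (2). ∎

### 4.4 The rate of convergence

**Theorem 5.** *Let $\sigma$ be GELU and let $L\ge1$. For all data and all large $\tau$,*
$$e^{-C\omega(\tau)}\le\mathbb E\|v_\tau-\mathbb Ev_\tau\|_{L^2(D)}^2\le e^{-c\,\omega(\tau)}.$$
*If $u$ extends to an entire function of finite order, then for all large $\tau$,*
$$e^{-C\omega(\tau)}\le\mathbb E\|v_\tau-u\|_{L^2(D)}^2\le e^{-c\,\omega(\tau)}.$$

**Proof.** The first statement follows from (4), Lemma 2 and Lemma 4. The mean squared error is the sum of this variance and $\|T_\tau u\|_{L^2(D)}^2$, so it remains to bound $T_\tau u$.

Choose $p$ such that $\|u\|_\rho\le e^{\rho^p}$ for large $\rho$. Apply Lemma 3 with $\rho=m^{1/(p+2)}$. By Lemma 2 and (2), for large $m$,
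$$\|T_\tau u\|_{C(D)}\le\|T_\tau u_m\|_{C(D)}+C\tau\|u-u_m\|_{C^2(D)}\le e^{-c\,\omega(\tau)+Cm^{p/(p+2)}}+C\tau e^{-cm}\|u\|_{\rho_0}.$$
Take $m$ to be a large multiple of $\log\tau$. Then the last term is $O(1/\tau)$, and $m^{p/(p+2)}=o(\omega(\tau))$. ∎

The theorem covers $f=0$ with every band-limited initial condition $\phi=\int e^{i\xi\cdot x}\,d\lambda(\xi)$, where $\lambda$ is a finite complex measure of compact support. Indeed, the solution $u=\int e^{i\xi\cdot x+tP(i\xi)}\,d\lambda(\xi)$ is entire of order at most one. Some assumption beyond smoothness is necessary.

**Corollary 6.** *Let $\sigma$ be GELU and $f=0$. For every $\phi\in C^\infty(U)$, we have $J(v_\tau)\to0$ almost surely. For all $\phi$ outside a meager subset of $C^\infty(U)$,*
$$\limsup_{\tau\to\infty}\|\mathbb Ev_\tau\|_{L^2(D)}=\infty.$$

**Proof.** Extend $\phi$ smoothly with compact support, and let $u$ be the corresponding solution. The flow (1) does not depend on the extension. By Lemma 3 and the density of polynomials, $\mathcal H$ is dense in $C^2(D)$. Hence $A(v_0-u)\in\overline{A\mathcal H}=(\ker A^*)^\perp$, and so
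$$A(v_\tau-u)=e^{-\tau AA^*}A(v_0-u)\to0.$$

The maps $\phi\mapsto\mathbb Ev_\tau$ are linear and continuous, and they are equicontinuous on bounded time intervals. Suppose their orbits are bounded on a non-meager set. The Banach–Steinhaus theorem then gives $p$ and $C$ with $\|\mathbb Ev_\tau\|_{L^2(D)}\le C\|\phi\|_{C^p(U)}$ for all $\tau$ and $\phi$. By Theorem 5, the solutions $u=e^{\zeta\cdot x+tP(\zeta)}$, with $\zeta\in\mathbb R^d$, would satisfy
$$\|u\|_{L^2(D)}\le C\|u(\cdot,0)\|_{C^p(U)}.$$
Take $\zeta=-k\mu$ in the transport case and $\zeta=(k,0,\dots,0)$ in the parabolic case. The ratio of the two norms is at least $k^{-C}e^{TP(\zeta)}$ for large $k$. This tends to infinity, a contradiction. ∎

## 5 Spurious Limits for Activations with a Pole

We say that $\sigma$ *has a pole* if $\sigma'$ extends to a meromorphic function on $\mathbb C$ that is not entire. Examples are tanh, sigmoid, softplus, SiLU, Mish and arctan. Another is the approximation of GELU proposed by Hendrycks and Gimpel (2016),
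$$\tfrac y2\Big(1+\tanh\big(\sqrt{2/\pi}\,(y+0.044715\,y^3)\big)\Big).$$
Throughout this section, $\sigma$ has a pole.

### 5.1 Gevrey functions in the kernel space

Put $\tilde\sigma(y)=\sigma(y/\sqrt2)$. Let $\tilde s_k$ be the functions associated with $\tilde\sigma$ as in (6), and let $a_k=\tilde s_k(1)/\sqrt{k!}$ be its Hermite coefficients. Integration by parts gives $|\tilde s_k(1)|\le\|\tilde\sigma^{(p)}\|_\infty\sqrt{(k-p)!}$ for $1\le p\le k$. So $a_k$ decays faster than every power of $k$. A pole limits this decay, a phenomenon known since Hille (1940).

**Lemma 7.** *For every integer $m\ge1$ there is $k>m^2$ with $|a_k|\ge e^{-Cm}$.*

**Proof.** Let $\epsilon=\max_{k>m^2}|a_k|$ and $p=\sum_{k\le m^2}a_kh_k$. The $h_k$ are uniformly bounded on $[-1,1]$ by Cramér's inequality. On this interval,
$$|\tilde\sigma'-p'|\le C\sum_{k>m^2}\sqrt k\,|a_k|\le C\sqrt\epsilon.$$
Fix an open disc that contains $[-1,1]$ and a pole $y_0$ of $\tilde\sigma'$, and has no pole on its boundary. Let $Q$ be a polynomial whose zeros are exactly the poles in the disc, with their multiplicities. The function $Q(\tilde\sigma'-p')$ is holomorphic in the disc and bounded there by $e^{Cm}$, by (5). Its value at $y_0$ is nonzero and independent of $m$. Now (10) gives $c\le\epsilon^{\gamma/2}e^{Cm}$. ∎

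Let $\mathcal G$ be the space of compactly supported smooth functions on $\mathbb R^n$ for which
$$\|g\|_{(K)}:=\sup_\alpha\frac{\|\partial^\alpha g\|_\infty}{K^{|\alpha|}\,(|\alpha|!)^{4/3}}$$
is finite for some $K$. This is the Gevrey class of order $4/3$. It contains nonnegative cutoff functions, and it is closed under products and under multiplication by functions analytic near the support (Hörmander, 1990, §§1.4 and 8.4).

**Proposition 8.** *For every $\ell\ge1$, every $g\in\mathcal G$ and every ball, there is an element of $\mathcal H_\ell$ that agrees with $g$ on that ball.*

**Proof.** We first treat $\ell=1$, by building approximate identities in $\mathcal H_1$ and correcting their tails. We then pass to deeper networks.

Let $B_R$ be a ball about the origin that contains the given ball and the support of $g$. Constants may depend on $R$. We may assume that $n$ is even. Otherwise we add a variable, multiply $g$ by a cutoff in that variable, and restrict to the original hyperplane at the end.

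*Step 1: a concentrated function.* Let $m\ge2$, choose $k>m^2$ by Lemma 7, and put $l=k+n$. The rapid decay of the Hermite coefficients gives $l^{n/2}\le C/|a_k|$. Hence $\sqrt{l!}/|\tilde s_k(1)|\le C^m$. Define
$$\psi(z)=\frac{\tilde s_l(1+|z|^2)}{(-2\pi)^{n/2}\,\tilde s_k(1)}.$$
By (6), $\int_{\mathbb R^2}\tilde s_{i+2}(q+|y|^2)\,dy=-2\pi\tilde s_i(q)$ for $i\ge2$. Applying this $n/2$ times, and using the bound in (6), we obtain
$$\int\psi=1,\qquad|\psi(z)|\le C^m(1+|z|^2)^{-(m^2+n)/2}.\tag{13}$$

Let $\lambda\in[R+3,2R+6]$ and $|z'|\le R+2$. For a standard Gaussian vector $(\mathbf G,G)\in\mathbb R^{n+1}$, put
$$w=\frac{\mathbf G}{\sqrt2\,\lambda},\qquad b=\frac{G-\mathbf G\cdot z'/\lambda}{\sqrt2}.$$
Then
$$\tilde s_l(1+|z-z'|^2/\lambda^2)=\sqrt{l!}\;\mathbb E[h_l(G)\,\sigma(w\cdot z+b)].$$
The linear map $(\mathbf G,G)\mapsto(w,b)$ is a contraction whose determinant is bounded below. So the law of $(w,b)$ has density at most $C$ with respect to the standard Gaussian law. By (7),
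$$\|\psi((\cdot-z')/\lambda)\|_{\mathcal H_1}\le C^m.\tag{14}$$

*Step 2: vanishing moments.* Let $\lambda_i=(R+3)(1+i/m)$ for $0\le i\le m$. Let $\beta_i$ be the Lagrange weights that extrapolate from these nodes to $0$. Then $\sum_i|\beta_i|\le(4m)^m/m!\le(4e)^m$. The function
$$\Psi_m(z)=\sum_i\beta_i\lambda_i^{-n}\psi(z/\lambda_i)$$
has integral $1$ and vanishing moments of orders $1,\dots,m$. Also $\|\Psi_m\|_{L^1}\le C^m$.

Bernoulli's inequality gives $|z|^m\le(2/m)^{m/2}(1+|z|^2)^{m^2/4}$. With (13), this yields $\int|z|^m|\Psi_m|\le C^mm^{-m/2}$. By Taylor's formula,
$$\|g-\Psi_m*g\|_\infty\le\frac{C^mm^{-m/2}}{m!}\max_{|\alpha|=m}\|\partial^\alpha g\|_\infty\le(CKm^{-1/6})^m\|g\|_{(K)}.\tag{15}$$

*Step 3: analytic tails.* Let $q_*=1+(2R+6)^{-2}$, and define $\delta$ by $1-6\delta=q_*^{-1/2}$. Take $y\in\mathbb R^n$ with $|y|\ge1$, and $\zeta\in\mathbb C^n$ with $|\zeta|\le\delta$. Then
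$$1+(y+\zeta)\cdot(y+\zeta)/\lambda^2=q+\eta,\qquad q=1+|y|^2/\lambda^2\ge q_*,\qquad|\eta|\le3\delta q.$$
Expand $\tilde s_l$ about $q$. By (6) and the inequality $\binom{l+2i}{l}\le(1-6\delta)^{-l}(6\delta)^{-2i}$,
$$|\tilde s_l(q+\eta)|\le C\sqrt{l!}\,q^{(1-l)/2}\sum_{i\ge0}\binom{l+2i}{l}^{1/2}(3\delta)^i\le C\sqrt{l!}\,q^{(2-l)/4}.$$
Since $l-2>m^2$, for large $m$ we obtain
$$\int_{|y|\ge1}\sup_{|\zeta|\le\delta}|\Psi_m(y+\zeta)|\,dy\le e^{-cm^2}.\tag{16}$$

*Step 4: exact representation.* Let $\mathcal X$ be the Banach space of functions supported in $\overline B_{R+1}$, with norm $\|\cdot\|_{(K)}$. Fix $\chi\in\mathcal G$ supported in $B_{R+1}$ and equal to $1$ on $B_R$. Let $\Omega$ be the complex $\delta$-neighborhood of $B_{R+1}$. Choose $K$ so large that the given function lies in $\mathcal X$ and that
$$\|\chi F\|_{(K)}\le C\sup_\Omega|F|$$
for holomorphic $F$. This is possible by Cauchy's estimates and the Leibniz rule.

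For any $g\in\mathcal X$, define $g_{j_0}=g$ and $g_{j+1}=g_j-\Psi_{2^j}*g_j$ for $j\ge j_0$. The convolutions commute, and $\sum_{i<j}2^i\le2^j$. So (15) gives
$$\|g_{j+1}\|_\infty\le(CK2^{-j/6})^{2^j}\|g\|_{(K)},\tag{17}$$
with $C$ independent of $j_0$. In particular, $g=\sum_{j\ge j_0}\Psi_{2^j}*g_j$. Split this sum as $g=Vg+Eg$, where
$$Vg=\sum_{j\ge j_0}\Psi_{2^j}*(g_j\mathbf 1_{B_{R+2}}),\qquad Eg=\sum_{j\ge j_0}\Psi_{2^j}*(g_j\mathbf 1_{\mathbb R^n\setminus B_{R+2}}).$$

By (14) and (17), the first series converges absolutely in $\mathcal H_1$. By (16) and (17), $Eg$ extends holomorphically to $\Omega$, and $\|\chi Eg\|_{(K)}\le\frac12\|g\|_{(K)}$ once $j_0$ is large. Hence $I-\chi E$ maps $\mathcal X$ onto itself. On $B_R$ we have $(I-\chi E)g=Vg$. So every element of $\mathcal X$ agrees on $B_R$ with an element of $\mathcal H_1$.

*Step 5: depth.* Assume the proposition for $\ell$. Since $\sigma$ is not constant, for each $q>0$ some $s_k(q)$ with $k\ge1$ is nonzero. By compactness, there is $p$ such that $F=\sum_{k=1}^ps_k(q_\ell)^2$ is positive on the support of $g$. Then
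$$g=\sum_{k=1}^ps_k(q_\ell)\cdot\frac{s_k(q_\ell)\,g}{F},$$
and each fraction lies in $\mathcal G$. The induction hypothesis and (8) prove the proposition for $\ell+1$. ∎

### 5.2 The law of the trained network

Call $(x,t)\in D$ *undetermined* if $t>0$ in the parabolic case, and if $x-\mu t\notin U$ in the transport case. At every other point, all zero-loss solutions agree with $u$, by the initial condition or by integration along a characteristic.

**Theorem 9.** *Suppose that $\sigma$ has a pole, $L\ge1$, and $u$ is real analytic on a neighborhood of $D$. Then $v_\tau$ converges in mean square in $C^2(D)$ to a Gaussian field $v_\infty$ with the following properties.*

1. *$J(v_\infty)=0$ almost surely.*
2. *At each undetermined point $z$, $\operatorname{Var}v_\infty(z)>0$. In particular, $v_\infty(z)\ne u(z)$ almost surely.*
3. *The support of the law of $v_\infty$ in $L^2(D)$ is the closure of the set of all zero-loss solutions.*

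**Proof.** After multiplication by a cutoff, $u$ lies in $\mathcal G$. By Proposition 8, it agrees on $D$ with some $\tilde u\in\mathcal H$. On $\mathcal H$, the self-adjoint contractions $T_\tau$ converge strongly to the orthogonal projection $\Pi$ onto $\ker A$. Restriction to $H^p(D)$ is Hilbert–Schmidt, so $T_\tau-\Pi\to0$ in the Hilbert–Schmidt norm of operators from $\mathcal H$ to $H^p(D)$. By (1) and the Sobolev embedding, $v_\tau$ converges in mean square in $C^2(D)$ to
$$v_\infty=u-\Pi\tilde u+\sum_i\xi_i\,\Pi e_i.$$
Since $A\Pi=0$, this proves property 1.

The Cameron–Martin space of $v_\infty$ is $\mathcal C=\{(\Pi g)|_D:g\in\mathcal H_L\}$. We now exhibit many of its elements. Let $\Gamma$ be the forward fundamental solution of $\mathcal L$. It is a positive measure on $\{t\ge0\}$ with finite mass on every bounded time slab. Take $\chi\in\mathcal G$ supported in $\{t>0\}\setminus D$, and put $g=\Gamma*\chi$.

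This function vanishes at $t=0$, and $\mathcal Lg=\chi=0$ on $D$. Hence $Ag=0$. Convolution preserves the Gevrey bounds, so by Proposition 8 the function $g$ agrees on $D$ with some $\tilde g\in\mathcal H_L$. Then $\Pi\tilde g=\tilde g$, and so
$$(\Gamma*\chi)|_D\in\mathcal C.\tag{18}$$

Let $z=(x,t)$ be undetermined. In the parabolic case, take $\chi\ge0$ positive at some point outside $D$ with time coordinate in $(0,t)$. In the transport case, take $\chi\ge0$ positive at a point of the backward characteristic of $z$ that lies in $\{t>0\}\setminus D$. In both cases $(\Gamma*\chi)(z)>0$. Property 2 follows from (18).

The support of a Gaussian law is its mean plus the closure of its Cameron–Martin space (Bogachev, 1998, §3.6). The mean of $v_\infty$ is a zero-loss solution. For property 3, it therefore suffices to approximate in $L^2(D)$, by elements of $\mathcal C$, every $g\in C^2(D)$ with $Ag=0$.

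Extend $g$ to a compactly supported $C^2$ function. Subtract $g(x,0)$ times a cutoff in $t$, so that the extension vanishes on the whole plane $t=0$. This does not change $g$ on $D$. Duhamel's formula gives $g=\Gamma*\chi_0$ for $t\ge0$, where $\chi_0=\mathbf 1_{t>0}\,\mathcal Lg$ vanishes on $D$. Approximate $\chi_0$ in $L^2$ by functions $\chi\in\mathcal G$ supported in $\{t>0\}\setminus D$. By Young's inequality, $\Gamma*\chi\to g$ in $L^2(D)$. With (18), this completes the proof. ∎

In particular, training reaches any prescribed $L^2$ neighborhood of each arbitrarily inaccurate solution constructed by Wang et al. (2024) with positive probability.

## 6 Examples

We illustrate the theorems on $D=[-1,1]\times[0,1]$ with $\phi(x)=\sin(\pi x/2)$, the initial condition used in the experiments of Wang et al. (2024).

**Transport.** For $u_t+u_x=0$, the characteristics that start in $[-1,1]$ miss the triangle $t>x+1$. A GELU network nevertheless converges to $\sin(\pi(x-t)/2)$ on all of $D$, with mean squared error between two negative powers of $\tau$. For a sigmoid network, the limit is exact outside the triangle and is a nondegenerate Gaussian variable at each point inside it.

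**Heat.** For $u_t=u_{xx}$, the true solution is $e^{-\pi^2t/4}\sin(\pi x/2)$. For GELU, no element of $\mathcal H$ agrees with it on $D$. Indeed, elements of $\mathcal H$ are analytic on $\mathbb R^2$ and grow at most linearly, because $\Theta_L(z,z)\le C(1+|z|^2)$. Training still recovers the solution, with mean squared error $\tau^{-\Theta(1/\log\log\tau)}$. For the tanh approximation of GELU, the true solution does agree on $D$ with an element of $\mathcal H$. Yet training almost surely converges to a different function.

## 7 Conclusion

Whether a wide PINN suffers from the non-uniqueness found by Wang et al. (2024) depends on its activation. For activations with a pole, including the sigmoid used in their experiments, the initialization has a permanent effect and every spurious solution can be approached. For GELU, the effect of the initialization disappears, and entire solutions of finite order are recovered without boundary data. This comes with slow convergence for parabolic equations and instability for generic smooth data.

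The results concern linear equations with constant coefficients, exact loss integrals, and the limit in which the width grows before the training time. They do not cover the nonlinear Burgers equation, and they give no numerical estimate of the limiting variance in Theorem 9. It also remains open whether GELU networks recover analytic solutions that are not entire, such as the heat flow of a Gaussian.
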